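# Statistical-Query and Conditional Time Lower Bounds for Stochastic Decision Lists under Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamanishi proved that stochastic decision lists with at most $k$ literals per decision are learnable from polynomially many examples by an MDL (Minimum Description Length) algorithm. He left open whether an efficient algorithm can replace it. This paper gives negative answers that hold even when the attributes are independent and uniformly distributed.

Under the uniform distribution on $\{0,1\}^n$, for every fixed $k\ge3$, statistical-query learning to accuracy $1/n$ has complexity at least $n^{(\log n)^{\Omega(1)}}$ and at most $n^{O(\log n)}$. The lower bound is unconditional, and holds for lists in which every decision outputs 0, outputs 1, or tosses a fair coin. For uniformly distributed many-valued attributes, the case $k=1$ is polynomially learnable in the variation distance. The case $k=2$ is not, assuming the polynomial-time hardness of noisy sparse XOR equations. Under the same assumption, Yamanishi's distribution-free problem has a negative answer for every $k\ge1$, and no efficient encoder approximately attains the MDL code length.

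**Keywords.** Stochastic decision lists, uniform distribution, statistical queries, MDL principle, polynomial learnability

## 1. Introduction

A decision list examines a sequence of short conjunctions and outputs the class attached to the first one that holds. Rivest (1987) learned such lists in polynomial time under every distribution, and they remain learnable under classification noise of a uniform rate (Kearns, 1998). Yamanishi (1992) gave each decision its own class probability. He bounded the sample complexity of these *stochastic decision lists* using an exponential-time MDL algorithm, and asked for an efficient approximately-MDL algorithm. Kearns and Schapire (1994) gave efficient algorithms when the probabilities are suitably ordered, for example decreasing along the list.

We know of no published superpolynomial lower bound for the general case with terms of constant size. The nearest results concern agnostic learning of conjunctions (Feldman, 2012; see Diakonikolas, Kane & Ren, 2025, for algorithms) and halfspaces with Massart noise (Diakonikolas & Kane, 2022; Diakonikolas et al., 2022). In those problems the noise may be a complicated function of the attributes. Other lower bounds concern classes that are already hard without noise (Daniely & Vardi, 2021; Vardi, 2026). Here the noise-free class is easy, and the noise must itself be computed by the list.

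The purpose of this paper is to show that the difficulty is present even under uniform distributions.

1) Under the uniform distribution on $\{0,1\}^n$, lists with three literals per term and probabilities in $\{0,\frac12,1\}$ have superpolynomial statistical-query complexity (Theorem 2). A quasi-polynomial upper bound holds.

2) Assuming that noisy sparse XOR equations are pseudorandom, no polynomial-time algorithm learns lists with two literals per term over uniform many-valued attributes (Theorem 3). One literal per term is easy under these distributions (Proposition 2).

Both lower bounds allow hypotheses outside the class, and both apply to all four distances in Yamanishi's criterion.

Both rest on one construction: a list that is far from a fair coin on a $2^{-r}$ fraction of inputs, but whose Fourier coefficients of degree at most $r^c$ are at most $2^{-r^{1+c}}$ (Theorem 1). Its first decisions toss a fair coin whenever some local constraint fails. The inputs that remain encode a distribution on which the later decisions almost cancel.

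Two obstacles must be overcome. The variables that encode this distribution must not reveal the class. Also, each such variable may halve the fraction of remaining inputs, so the logarithm of the cancellation factor must greatly exceed their number.

Several ingredients are borrowed. Cancellation between successive decisions underlies Beigel's (1994) lower bound for ODD-MAX-BIT. We use it in dual form, following Špalek (2008) and Thaler (2016). Encoding counts by words is due to Ambainis (2005), and dual polynomials were moved to inputs of small weight by Razborov and Sherstov (2010) and Bun and Thaler (2017). We overcome the first obstacle with a variant of private circuits (Ishai, Sahai & Wagner, 2003), using Chaum's (1988) method for private sums. For the second we introduce a cancellation process that repeatedly discards most of its history, and can therefore be sampled by a very small circuit.

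Section 2 gives definitions, and Section 3 gives the construction. Section 4 treats statistical queries. Section 5 treats polynomial learnability and MDL coding.

## 2. Definitions

Throughout, "log" has base 2 and $[m]=\{1,\ldots,m\}$.

### 2.1. Stochastic decision lists and the learning criterion

We describe a stochastic rule $P(Y\mid \mathbf X)$ on $\{0,1\}^n\times\{0,1\}$ by its *bias* $g(\mathbf x)=2P(1\mid\mathbf x)-1$.

**Definition 1 (Stochastic decision lists).** A list of degree $k$ is a sequence of terms, each a conjunction of at most $k$ literals and each carrying a number in $[-1,1]$. The last term is the constant 1. The bias at $\mathbf x$ is the number carried by the first term that $\mathbf x$ satisfies. The class of these rules is $C^k_{DL}$. □

Let $Q$ be the distribution of $\mathbf X$, and put $\langle g,h\rangle=E_Q[gh]$ and $\|g\|^2=\langle g,g\rangle$. We use the distances of Yamanishi (1992). The Hellinger distance $d_H$ is the $Q$-average of $\sum_y(\sqrt P-\sqrt{P'})^2$, and $d_{KL}$ is the $Q$-average of the Kullback-Leibler divergence. The variation and quadratic distances are

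$$d_V(g,h)=E_Q|g-h|,\qquad d_Q(g,h)=\tfrac12\|g-h\|^2 .$$

**Definition 2 (Polynomial learnability).** A class is *polynomially learnable* under a family of distributions if some algorithm, for each $Q$ in the family and each target in the class, outputs with probability at least $3/4$ a hypothesis at distance less than $\epsilon$, in time polynomial in $n$ and $1/\epsilon$. The algorithm may know $Q$, and the hypothesis may be any circuit computing a bias. □

This asks less of the learner than Yamanishi's criterion does, so our lower bounds apply to his criterion.

A *uniform categorical distribution* is obtained by drawing independent uniform attributes from finite sets, and writing one indicator bit for each value of each attribute.

**Lemma 1.** If $\|g\|^2\ge\Delta$ and any of the four distances from $g$ to $h$ is less than $\Delta/32$, then $\langle g,h\rangle>\Delta/2$. □

*Proof.* We have $d_Q\le d_V$ and $d_Q\le4d_H\le4d_{KL}$. Hence $\|g-h\|^2<\Delta/4$, and $\langle g,h\rangle\ge\|g\|^2-\|g\|\,\|g-h\|>\|g\|^2/2$. □

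### 2.2. Statistical queries and the hardness assumption

A *statistical query* of tolerance $\tau$ is a function $\phi(\mathbf x,y)\in[-1,1]$. It may be answered by any number within $\tau$ of $E\phi(\mathbf X,Y)$ (Kearns, 1998). An algorithm has *complexity* $\Lambda$ if it makes at most $\Lambda$ queries, each of tolerance at least $1/\Lambda$.

An *$a$-equation* on $m$ unknowns consists of a uniformly random tuple $(i_1,\ldots,i_a)$ of distinct indices in $[m]$, together with a sign. In the *planted* case all equations share a uniformly random $s\in\{\pm1\}^m$, and each sign is $s_{i_1}\cdots s_{i_a}$, flipped independently with probability $1/4$. In the *null* case the signs are independent and fair.

**Assumption 1 (Noisy sparse XOR).** For every constant $C$ there is a constant $a\ge3$ such that no randomized polynomial-time algorithm, given $m^C$ $a$-equations, distinguishes the two cases with advantage at least $1/2$ for all large $m$. □

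Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). Known efficient algorithms need roughly $m^{a/2}$ equations (see Feldman, Perkins & Vempala, 2015). We use the assumption only in Section 5.

## 3. A list with a negligible low-degree part

Put $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$ and $\hat g(T)=E[g\chi_T]$, where $z$ is uniform.

**Theorem 1 (Main construction).** There is a constant $c\in(0,1)$ such that, for all large $r$, there are two lists of degree 3, each satisfying

$$|\hat g(T)|\le2^{-r^{1+c}}\qquad\text{whenever }|T|\le r^c, \tag{1}$$

and having the following further properties.

(a) The first has $r$ variables and $\max|g|=3/4$. At most $16r$ of its terms have three literals. Its biases are rational, and it can be constructed in time polynomial in $r$.

(b) The second has at most $2r^2$ variables, takes values in $\{-1,0,1\}$, and is nonzero with probability at least $2^{-r}$. □

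We use integer parameters $d$, $M$ and $L\ge M$, with $M$ even, to be fixed in Section 3.4. Put

$$B=8d^2+1,\qquad K=2^{d\lceil\log 8M\rceil},\qquad G=M-2\log K,\qquad W=(M+d)(B+1).$$

The parameters will satisfy $G\ge M/2$ and $M\ge B+1$.

### 3.1. Three identities

**Lemma 2.** There are random variables as below for which the stated identities hold for every polynomial $p$ of total degree at most $d$, and all vectors $u,e,u_1,\ldots,u_m$, where $m\le3M$ is fixed.

(i) Integers $\alpha,\beta\in[B]$, with
$$p(u)=\tfrac32E\,p(u+\alpha e)-\tfrac12E\,p(u+\beta e).$$

(ii) A pair $(\xi,i)$, where $\xi=\pm1$ and $0\le i\le d$, with
$$p(u)=K\,E[\xi\,p(u+(G+i)e)].$$

(iii) A pair $(\xi,A)$, where $\xi=\pm1$, $A\subseteq[m]$ and $|A|\le d$, with
$$p(u_1+\cdots+u_m)=K\,E\Big[\xi\,p\Big(\sum_{j\in A}u_j\Big)\Big].$$

Each can be computed from a uniform element of an integer interval by a circuit of size $(d\log M)^{O(1)}$. □

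*Proof.* (i) Take the nodes $w_j=8j^2+1$ for $0\le j\le d$. Lagrange interpolation gives $p(u)=\sum_j\lambda_jp(u+w_je)$, where $\lambda_j=\prod_{l\ne j}w_l/(w_l-w_j)$. We have $\sum_j\lambda_j=1$ and $\lambda_0>0$. For $j\ge1$,

$$|\lambda_j|=\frac1{8j^2}\prod_{\substack{1\le l\le d\\ l\ne j}}\frac{l^2}{|l^2-j^2|}\Big(1+\frac1{8l^2}\Big)\le\frac1{8j^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\cdot\exp\frac{\pi^2}{48}\le\frac1{3j^2}.$$

The sign of $\lambda_j$ is $(-1)^j$. So the negative coefficients have total absolute value $\gamma\le\frac13\sum_{j\text{ odd}}j^{-2}=\pi^2/24<\frac12$. Add $(\frac12-\gamma)p(u+e)$ to both the positive part and the negative part. Normalizing the two parts gives the laws of $\alpha$ and $\beta$. Their probabilities have a common denominator of $d^{O(1)}$ bits.

(ii) Interpolation at $G,\ldots,G+d$ gives the coefficients

$$\prod_{l\ne i}\frac{G+l}{l-i}=(-1)^i\binom{G+i-1}{i}\binom{G+d}{d-i}.$$

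These are integers whose absolute values sum to at most $(d+1)(G+d)^d\le K$. Thus $p(u)$ is a sum of at most $K$ terms $\pm p(u+(G+i)e)$. Select a term with a uniform element of $[K]$. If the element names no term, return $i=0$ and a fair sign.

(iii) All differences of $p$ of order greater than $d$ vanish. Möbius inversion therefore gives

$$p(u_1+\cdots+u_m)=\sum_{|F|\le d}\ \sum_{A\subseteq F}(-1)^{|F\setminus A|}\,p\Big(\sum_{j\in A}u_j\Big).$$

Name a pair $(F,A)$ by listing $F$ in increasing order, marking the members of $A$, and padding to length $d$. A name fits in $\log K$ bits. Draw that many uniform bits. If they name no pair, return $A=\emptyset$ and a fair sign.

In each case, decoding takes $d^{O(1)}$ comparisons of numbers with $(d\log M)^{O(1)}$ bits. □

### 3.2. The cancellation process

We work with tokens of two kinds. A *decision token* has a color $(t,j,\sigma)\in[L]\times[M]\times\{\pm1\}$, and these colors are ordered lexicographically. A *clock token* has a color $t\in[L]$. Clock tokens are needed only for Theorem 1(b).

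A collection of tokens is identified with its vector $u$ of counts. Its *value* is

$$v(u)=\sigma(-1)^{j-1}\,3K\,2^{-j-G(t-1)} \tag{2}$$

if its highest decision token has color $(t,j,\sigma)$. If it has no decision token, then $v(u)=-1$.

The process has $L$ stages. At the start of stage $t$ it holds a sign $\sigma_t$ and $d$ *items*. Each item is a possibly empty collection of tokens of one color. Let $U_t$ be the sum of the items. Initially $\sigma_1=1$ and all items are empty. Stage $t$ uses fresh randomness as follows.

1° Draw $(\xi,i)$ from Lemma 2(ii), and put $\sigma'_t=\xi\sigma_t$. Create $G+d$ items. Each of the first $G+i$ is one clock token of color $t$, and the rest are empty.

2° For each $j\in[M]$, create an item consisting of $\beta_{t,j}$ tokens of color $(t,j,\sigma'_t)$. The $\beta_{t,j}$ are independent copies of $\beta$.

3° There are now $M+G+2d\le3M$ items. Draw $(\xi',A)$ from Lemma 2(iii). Keep the items indexed by $A$, pad with empty items until there are $d$, and put $\sigma_{t+1}=\xi'\sigma'_t$.

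Let $U_{t,j}$ be the collection obtained by stopping step 2° just before its $j$-th item and adding $\alpha$ tokens of color $(t,j,\sigma'_t)$, with $\alpha$ independent of the process. Since $\alpha\ge1$, this color is the highest in $U_{t,j}$.

Let $U$ be chosen uniformly from the $LM+1$ random collections $0$ and $U_{t,j}$. All collections above have at most $W$ tokens. Pad $U$ with blanks to length $W$, and arrange the result in uniformly random order. Call the resulting word $\mathbf w$.

**Lemma 3.** If $|\phi|\le1$ and $\phi$ depends on at most $d$ fixed positions of $\mathbf w$, then
$$|E[v(U)\phi(\mathbf w)]|\le2^{-GL}.$$ □

*Proof.* For a count vector $u$ of total at most $W$, let $p(u)$ be the mean of $\phi$ over arrangements of $u$. The probability of prescribed letters in $d$ positions is a product of falling factorials of the counts, divided by $W(W-1)\cdots(W-d+1)$. The number of blanks is an affine function of $u$. Hence $p$ is given by a polynomial of total degree at most $d$, and $|p|\le1$ on these vectors.

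Put $\mu_t=2^{-G(t-1)}E[\sigma_tp(U_t)]$. Apply Lemma 2(ii) to step 1°. Then apply Lemma 2(i) $M$ times, each time to the negative term left by the preceding application. The $j$-th positive term has coefficient $\frac32(-\frac12)^{j-1}$, which agrees with (2). If $V_t$ is the sum of all items after step 2°, we obtain

$$\mu_t=\sum_{j=1}^ME[v(U_{t,j})p(U_{t,j})]+2^{-G(t-1)}K\,2^{-M}E[\sigma'_tp(V_t)].$$

By Lemma 2(iii) and $K^22^{-M}=2^{-G}$, the last term equals $\mu_{t+1}$. Since $\mu_1=p(0)=-v(0)p(0)$, summation over $t$ gives

$$(LM+1)\,E[v(U)p(U)]=-\mu_{L+1}.$$

Finally, $|\mu_{L+1}|\le2^{-GL}$. □

Let $X(U)$ be the sum of $t-1$ over all clock tokens in $U$, where $t$ is the color of the token. Put

$$\rho(U)=2^{M+X(U)}|v(U)|. \tag{3}$$

The collection $U_{t,j}$ contains between $G$ and $G+d$ clock tokens of color $t$, and at most $d$ older ones. So $X(U_{t,j})=G(t-1)+X'$ with $0\le X'\le2dL$. Therefore $\rho(U_{t,j})=3K2^{M-j+X'}$ and $\rho(0)=2^M$ are positive integers of $O(M+dL)$ bits.

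There are at most $4LM$ possible letters. We *encode* each as two digits in base $\lceil2\sqrt{LM}\rceil$, with one indicator bit for each value of each digit. The statement that a given position holds a given letter is then a term with two literals.

A *sampler* is a Boolean circuit with output wires and an accept wire that accepts at least one input. It samples the law of its output on a uniformly random accepted input. Its size counts inputs and gates.

**Lemma 4.** The encoding of $\mathbf w$ has a sampler of size

$$(d\log L)^{O(1)}\big(L+M^{O(1)}\sqrt L\big). \tag{4}$$

The same is true when the law of $\mathbf w$ is reweighted in proportion to $\rho(U)$. □

*Proof.* A uniform element of an interval is obtained by reading a binary number and rejecting if it is out of range. The sampler always reads the same list of such numbers, so they are independent.

First choose among $0$ and the pairs $(t,j)$. For a pair, perform steps 1° and 3° of the stages before $t$, storing only the sign and the *names* of the $d$ kept items. A name gives the color of the item or says that it is empty. The name of a new item is computed directly from its index, so the discarded items need not be listed. None of this depends on the numbers $\beta_{t',j'}$. Each stage thus costs $(d\log L)^{O(1)}$ gates.

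Next perform step 1° of stage $t$. Draw $\alpha$, and draw copies of $\beta$ only for the at most $M+d$ items that occur in $U_{t,j}$. By independence, this gives the correct law. Write down the $W$ letters and shuffle them, using one uniform element of each of $[1],\ldots,[W]$. These steps cost $(M\log L)^{O(1)}$ gates. Encoding the letters costs $O(W\sqrt{LM}\log L)$ gates.

For the reweighted law, read one more uniform integer of $O(M+dL)$ bits, and reject unless it is less than $\rho(U)$. Since $\rho(U)$ is a power of two or three times a power of two, this test fits within (4). □

The exponent $GL$ in Lemma 3 is of order $ML$. When $L$ is a large power of $M$, the size (4) is only $L(d\log L)^{O(1)}$. This gap gives the superlinear exponent in (1).

### 3.3. Hiding the sampler

**Lemma 5.** Given a sampler of size $s$, one can construct a system of constraints on $r_0=O(d^4s)$ Boolean variables, some of them designated as outputs, with the following properties.

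(i) There are at most $2r_0$ constraints, each on at most three variables.

(ii) Each solution $z$ determines an accepted input $\omega$, and its output variables equal the sampler's output on $\omega$. Every accepted input arises from the same number of solutions.

(iii) For each set $T$ of at most $d$ variables, there is a set of at most $|T|$ outputs such that, for a uniform solution, the law of $z_T$ given $\omega$ depends only on the values of those outputs. □

*Proof.* We may assume that all gates are NAND gates. Give each wire $2d+1$ variables, called its *shares*, whose sum modulo 2 represents its value. Require the following equations modulo 2:

- $\sum_ic_i+\sum_{i,j}a_ib_j+1=0$ for each gate $c=\mathrm{NAND}(a,b)$;
- $\sum_ic_i+o=0$ for each output wire $c$ and its output variable $o$;
- $\sum_ic_i+1=0$ for the accept wire $c$.

Each equation has the form $\tau_1+\cdots+\tau_q=0$, where $d<q=O(d^2)$. Each $\tau_i$ is a constant, an output variable, or a product of at most two shares.

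For each equation, introduce a variable $e_{ij}$ for every edge of a complete graph on $[q]$. Replace the equation by the vertex conditions

$$\tau_i+\sum_{j\ne i}e_{ij}=0\qquad(i\in[q]). \tag{5}$$

Express each condition through a new variable for $\tau_i$ and new variables for the running sums. Each new variable is defined by one constraint on at most three variables. One further constraint sets the last sum to zero. This proves (i).

On a connected graph, (5) is solvable exactly when $\sum_i\tau_i=0$, and the number of solutions is then independent of the $\tau_i$. A solution of the whole system therefore consists of an accepted input, a sharing of every wire value, and a solution of (5) for every equation. This proves (ii).

For (iii), first fix the shares and outputs. Let $I$ be a set of at most $d$ vertices in one of the graphs. Its complement is nonempty and connected. Hence every assignment to the edges touching $I$ that satisfies (5) on $I$ has the same number of extensions. So the joint law of these edges, and of the other variables at $I$, depends only on $(\tau_i)_{i\in I}$. Different graphs are conditionally independent.

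Assign each variable of $T$ that is neither a share nor an output to one vertex at which it occurs. It follows that, given all shares and outputs, the law of $z_T$ depends on at most $2|T|$ shares and at most $|T|$ outputs. Any $2d$ shares are uniform and independent of $\omega$, because each wire has $2d+1$ shares. This proves (iii). □

### 3.4. Proof of Theorem 1

*The first list.* Apply Lemma 5 to the first sampler of Lemma 4, and form a list with three parts.

1° For each assignment that violates a constraint, take the corresponding term, with bias 0.

2° For the decision colors in decreasing order, and for each position, take the term saying that the position holds that color. Its bias is the value (2) divided by $2K$.

3° End with the constant term, with bias $-1/(2K)$.

Then $g=v(U)/(2K)$ on solutions and $g=0$ elsewhere. The maximum of $|g|$ is $3/4$, attained when $U=U_{1,1}$. Only part 1° has terms with three literals, and it has at most $16r_0$ terms.

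Let $|T|\le d$. By Lemma 5(iii), $E[\chi_T\mid\omega]$ is a function $\phi$ of at most $d$ positions of $\mathbf w$. By Lemma 3,

$$|\hat g(T)|=\Pr[z\text{ is a solution}]\cdot\frac{|E[v(U)\phi]|}{2K}\le2^{-GL}.$$

*The second list.* Use the reweighted sampler, and add variables $y_{i,l}$ for $i\in[W]$ and $l\in[L]$. Between parts 1° and 2°, insert with bias 0 all terms

"position $i$ holds a clock token of color $t$, and $y_{i,l}=1$" $\quad(l<t)$.

These terms have three literals. Replace the biases in parts 2° and 3° by their signs.

Given a solution $z$, the list equals $\operatorname{sgn}v(U)$ if a certain set $J(\mathbf w)$ of $X(U)$ variables $y_{i,l}$ are all zero. Otherwise it equals 0. A solution with $U=0$ has $J=\emptyset$, so the list is nonzero with probability at least $2^{-r_0}$.

Let $|T|\le d$, and split $T$ into $T_z$ and $T_y$. Averaging over $y$ produces the factor $2^{-X(U)}\mathbf 1[T_y\subseteq J(\mathbf w)]$, in which the indicator depends on at most $|T_y|$ positions. Its product with $E[\chi_{T_z}\mid\omega]$ is therefore a function $\phi$ of at most $d$ positions, with $|\phi|\le1$. Taking expectations under the original law of $\mathbf w$, and using (3) and $\rho\ge1$, we get

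$$|\hat g(T)|\le\frac{|E[\rho(U)\,2^{-X(U)}\operatorname{sgn}v(U)\,\phi]|}{E\rho(U)}\le2^M|E[v(U)\phi]|\le2^{M-GL}.$$

*The parameters.* By Lemmas 4 and 5, there is an absolute integer $\kappa\ge2$ such that both systems have

$$r_0\le(d\log L)^\kappa(L+M^\kappa\sqrt L).$$

Take $M=4d^{\kappa+2}$ and $L=M^{2\kappa}$. For large $d$ the conditions on $G$ and $M$ hold, and $r_0\le R(d):=d^{\kappa+1}L$. Both coefficient bounds are at most $2^{-LM/4}=2^{-dR(d)}$.

The function $R(d)$ is a constant multiple of $d^{\kappa'}$ for an absolute constant $\kappa'$. Given a large $r$, choose the largest $d$ with $R(d)\le r$. Then $r\le2R(d)$, and $d/2\ge r^c$ for $c=1/(2\kappa')$. This gives (1). Pad the first list to $r$ variables with irrelevant ones. The second has at most $r+WL\le2r^2$ variables, since $W\le L\le r$. This completes the proof. □

## 4. Statistical-query complexity under the uniform distribution

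**Theorem 2 (Unconditional lower bound).** There is a constant $c'>0$ such that the following holds for all large $n$ and each of the four distances. Let $Q$ be uniform on $\{0,1\}^n$. Suppose that a statistical-query algorithm learns every list of degree 3 with probabilities in $\{0,\frac12,1\}$ to accuracy $1/n$, with probability at least $3/4$. Then its complexity exceeds $n^{(\log n)^{c'}}$. □

*Proof.* We use the orthogonality argument of Blum et al. (1994). Put $r=\lfloor\log n\rfloor-5$ and $\Lambda=2^{r^{1+c}/8}$. Let $g$ be the list of Theorem 1(b), on $r_1\le2r^2$ variables.

Take $r_1$ disjoint blocks of $q=\lfloor n/r_1\rfloor\ge\sqrt n$ attributes. Let $S$ choose one attribute uniformly from each block, and let $g_S$ be $g$ applied to these attributes. Write $S_T$ for the chosen attributes in the blocks indexed by $T$.

Fix a function $f$ with $|f|\le1$. Then $\langle f,g_S\rangle=\sum_T\hat g(T)\hat f(S_T)$. By (1), the sets with $|T|\le r^c$ contribute at most

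$$(r_1+1)^{r^c}\,2^{-r^{1+c}}\le\frac1{2\Lambda}.$$

By the Cauchy-Schwarz inequality, the square of the remaining contribution is at most $\sum_{|T|>r^c}\hat f(S_T)^2$. A given set of attributes can equal $S_T$ for at most one $T$, and does so with probability at most $q^{-|T|}$. By Parseval's identity, the last sum therefore has expectation at most $q^{-r^c}\le\Lambda^{-4}$. Markov's inequality gives

$$\Pr_S\big[\,|\langle f,g_S\rangle|>1/\Lambda\,\big]\le4\Lambda^{-2}. \tag{6}$$

Consider an algorithm of complexity $\Lambda$, and fix its coins. Answer each query as though $Y$ were a fair coin. This determines the queries and the final hypothesis $h$ independently of $S$.

Under the target $g_S$, the answer to $\phi$ is in error by $|\langle f,g_S\rangle|$, where $f=(\phi(\cdot,1)-\phi(\cdot,0))/2$. By (6), for all but a $4(\Lambda+1)\Lambda^{-2}=o(1)$ fraction of the choices of $S$, every answer is valid and $\langle h,g_S\rangle\le1/\Lambda$.

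On the other hand, $\|g_S\|^2\ge2^{-r}\ge32/n$. By Lemma 1, accuracy $1/n$ requires $\langle h,g_S\rangle>2^{-r-1}>1/\Lambda$. Averaging over the coins yields a target on which the success probability is $o(1)$. The theorem follows with $c'=c/2$. □

The method of Linial, Mansour and Nisan (1993) shows that a quasi-polynomial lower bound is the most one can expect.

**Proposition 1 (Upper bound).** For fixed $k$, the class $C^k_{DL}$ is learnable under the uniform distribution, with respect to $d_V$, in time and statistical-query complexity $n^{O(\log(2/\epsilon))}$. □

*Proof.* Repeatedly read the unread variables of the first term not yet falsified. Each round determines the bias with probability at least $2^{-k}$. Stopping after $J=\lceil2^k\ln(16/\epsilon^2)\rceil$ rounds gives a polynomial of degree at most $kJ$ whose squared distance from $g$ is at most $\epsilon^2/4$.

Estimate all Fourier coefficients of $g$ of degree at most $kJ$, with total squared error at most $\epsilon^2/4$. Truncate the resulting polynomial to $[-1,1]$. The result $h$ satisfies $d_V(g,h)\le\|g-h\|<\epsilon$. □

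## 5. Results on polynomial learnability

### 5.1. A lower bound for all efficient algorithms

**Theorem 3 (Hardness under a known distribution).** Under Assumption 1, the following hold for each of the four distances.

(i) For $k\ge2$, the class $C^k_{DL}$ is not polynomially learnable under uniform categorical distributions.

(ii) The class $C^1_{DL}$ is not polynomially learnable under a certain explicit, efficiently samplable family of distributions.

In particular, $C^k_{DL}$ is not polynomially learnable in Yamanishi's sense for any $k\ge1$. □

*Proof.* We turn equations on $m$ unknowns into examples. As in Daniely and Vardi (2021), the attributes record indices of unknowns, and the target stores their values.

*Reducing the degree.* Put $r=\lfloor\log m\rfloor$, and take $g$ from Theorem 1(a). For each term with three literals, introduce copies of its three variables, and call these copies a *group*. Each original variable forms a group by itself. There are now $r'\le49r$ variables.

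Let $f$ equal $g$ when every copy agrees with its original, and 0 otherwise. Then $f$ is computed by a list in which every term meets at most two groups: first test the copies, and then read each three-literal term from its own group.

For every $T$ we have $|\hat f(T)|\le|\hat g(T')|$, where $T'$ consists of the original variables represented an odd number of times in $T$. Since $|T'|\le|T|$, the function $f$ also satisfies (1).

*The distribution and the target.* Take $r'$ disjoint parts of $[m-1]$, each of size $q=\lfloor(m-1)/r'\rfloor$. Draw an index $p_j$ uniformly from the $j$-th part, independently for each $j$. For each group, the tuple of its indices is one attribute. This defines a uniform categorical distribution $Q$ on $n\le m^4$ bits, which depends only on $m$.

Given $s\in\{\pm1\}^m$, define $z$ by $(-1)^{z_j}=s_{p_j}$, and put

$$F(\mathbf x)=4^{-r'}f(z).$$

A term of $f$ is a condition on at most two attributes. It can thus be replaced by consecutive terms of at most two indicator bits, all carrying the same bias. So $F\in C^2_{DL}$.

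With probability $1-o(1)$ over $s$, both signs have frequency at least $1/4$ in every part. Every $z$ then has probability at least $4^{-r'}$, and

$$\|F\|^2\ge\Delta:=2^{-6r'-1}\ge m^{-295}. \tag{7}$$

*Producing an example.* Let $a\ge3$ be any constant, and let $m$ be so large that $r^c\ge a^2$. Suppose for now that $s_m$ is known.

Choose $T\subseteq[r']$ uniformly. If $|T|\le r^c$, output uniform indices and a fair label. Otherwise split $T$ into $b\le r'$ pieces, each of size $a$ or $a-1$. This is possible because $|T|\ge a^2$.

For each piece, read $m^3$ fresh equations, and select the first whose indices lie, in order, in the parts named by the piece. For a piece of size $a-1$, require the last index to be $m$, and multiply the sign by $s_m$. An equation qualifies with probability at least $(2r')^{-a}/m\ge m^{-2}$, so the search fails with exponentially small probability.

The selected equations supply independent uniform indices $p_j$ for $j\in T$. Draw the other indices directly. In the planted case, the product of the selected signs has conditional mean $2^{-b}\chi_T(z)$. Multiply it by an independent sign of mean $2^{b-r'}\hat f(T)$, and output the result as $2Y-1$. All of this takes polynomial time, since $2^{r'}\le m^{49}$, and biased signs can be drawn with exponentially small error.

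Apart from these exponentially small errors, $\mathbf X$ has law $Q$ and is independent of $T$. In the null case, $Y$ is fair and independent of $\mathbf X$. In the planted case, the bias of $Y$ is

$$4^{-r'}\sum_{|T|>r^c}\hat f(T)\chi_T(z).$$

By (1), this differs from $F(\mathbf x)$ by at most $2^{-r^{1+c}}=m^{-\omega(1)}$ at every point. Hence any polynomial number of simulated examples is within total variation $o(1)$ of a genuine sample from $F$.

*The distinguisher.* Suppose that a polynomial learner exists. Run it with $\epsilon=\Delta/32$, cutting it off at its time bound, to obtain $h$. Accept if the mean of $(2Y-1)h(\mathbf X)$ over $\lceil m/\Delta^2\rceil$ fresh examples exceeds $\Delta/4$. Do this for both possible values of $s_m$, and accept if either run accepts.

By (7), Lemma 1 and Hoeffding's inequality, the planted case is accepted with probability at least $3/4-o(1)$. The null case is accepted with probability $o(1)$.

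Each example uses at most $r'm^3$ equations, and $n$ and $1/\epsilon$ are bounded by absolute powers of $m$. So the total number of equations is at most $m^C$, where $C$ depends on the learner **but not on $a$**. This contradicts Assumption 1, and proves (i).

For (ii), append to $\mathbf x$ all products $x_ix_j$ as new bits. The target $F$ then has degree 1, and the same argument applies. □

For fixed $k$, a two-part MDL code describes $N$ labels with only $O(n^k\log(nN))$ bits more than the best list needs. The next result rules out efficient encoders even with a much larger excess.

**Corollary 1 (No efficient approximately-MDL coding).** Suppose that Assumption 1 holds, and fix $k\ge1$, $\eta\ge0$ and $\theta>0$. There is no polynomial-time encoder that, for every $\mathbf x^N$, defines a prefix code for $y^N$ whose lengths are at most

$$\min_{P\in C^k_{DL}}\big\{-\log P(y^N\mid\mathbf x^N)\big\}+n^\eta N^{1-\theta}.$$ □

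*Proof.* Use the examples constructed above, with products appended if $k=1$. Let $N$ be a power of $m$, with exponent independent of $a$, such that $n^\eta N^{1-\theta}\le N\Delta/8$ and $N\Delta^2\ge m$.

Let $P$ be the rule with bias $F$. Under $P$, the variable $1+\log P(Y\mid\mathbf X)$ is bounded by an absolute constant. By Pinsker's inequality and (7), its mean is at least $\Delta/2$. So in the planted case, with the correct value of $s_m$, the codeword has length at most $N-N\Delta/8$ with probability $1-o(1)$.

In the null case, Kraft's inequality bounds the probability of this event by $2^{-N\Delta/8}$. The code length therefore distinguishes the two cases. □

### 5.2. Degree one over uniform attributes

The following elementary result shows that the degree in Theorem 3(i) cannot be lowered.

**Proposition 2 (Degree one).** The class $C^1_{DL}$ is polynomially learnable with respect to $d_V$ under uniform categorical distributions, and under the uniform distribution on $\{0,1\}^n$. □

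*Proof.* Call a condition "attribute $i$ has value $b$" a *test*. There are $n_0\le2n$ tests, and every list of degree 1 can be rewritten as a list of distinct tests. A *box* is a product of nonempty sets of attribute values. Put $\zeta=\epsilon/16$ and $\tau=\zeta^2/n_0$.

We first prove a claim about the uniform distribution on a box. If $f$ is a list of tests with $|f|\le2$, and $|E[f\ell]|\le\tau$ for every test $\ell$, then $E|f|\le\epsilon/4$.

Let $\ell_1,\ell_2,\ldots$ be the tests of $f$ that meet the box. Let $h_j$ be the probability of $\ell_j$ given that all earlier tests fail. Let $A_j$ be the contribution of the first $j$ cells to $E|f|$. By independence, the probability of $\ell_j$ within any earlier cell is at most $h_j$. Expanding $E[f\ell_j]$ over the cells gives

$$A_j\le(1+h_j)A_{j-1}+\tau.$$

Take the first $j$ with $\prod_{i\le j}(1-h_i)<\zeta$. Then $\prod_{i\le j}(1+h_i)\le2/\zeta$. Hence $E|f|\le2n_0\tau/\zeta+2\zeta=\epsilon/4$, as claimed.

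The learner maintains the box $R$ of points not yet classified. While $Q(R)\ge\epsilon/4$, it considers every test $\ell$ that meets $R$. The box $R\cap\ell$ has mass at least $\epsilon/(4n_0)$. On this box it estimates, to within $\tau/2$, the mean of the target $g$ and the covariance of $g$ with every test.

It selects an $\ell$ whose estimated covariances all have absolute value at most $\tau/2$. The first test of the target that meets $R$ qualifies, because $g$ is constant there. The learner appends $\ell$ with the estimated mean, and removes it from $R$. When the loop ends, it appends the constant term with bias 0.

There are at most $n_0$ rounds, and polynomially many examples make all estimates accurate with probability at least $3/4$. Apply the claim, on each selected box, to $g$ minus its mean. The total error is at most $\epsilon/4+\tau/2+\epsilon/4<\epsilon$. □

## 6. Conclusion

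Allowing a fair coin as a third output makes decision lists of degree 3 hard for statistical queries, even under the uniform distribution. Under Assumption 1, Yamanishi's sample-size results for stochastic decision lists have no polynomial-time counterpart, even when the distribution of the attributes is known. The following questions are not settled here.

(1) *Degree two on the Boolean cube.* For uniform Boolean attributes, Proposition 2 covers $k=1$ and Theorem 2 covers $k\ge3$. Our lower bound for $k=2$ uses many-valued attributes.

(2) *General algorithms on the Boolean cube.* Theorem 2 concerns statistical queries only. Theorem 3 covers all efficient algorithms, but uses many-valued attributes and probabilities close to $1/2$. We have no reduction from a standard assumption for the uniform distribution on $\{0,1\}^n$.

(3) *The exact complexity.* The constant $c'$ is small, and we have not optimized it. We also do not know whether the quasi-polynomial upper bound of Proposition 1 extends to arbitrary distributions.
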